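# A short proof of the Altman–Spieksma description of the multichain Linear Program

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Linear Program for an average cost Markov Decision Process with finitely many states and actions has two families of decision variables. Altman and Spieksma described all its feasible solutions in terms of two stationary policies, a deviation matrix and taboo probabilities. We give a short proof of their theorem, with no restriction on the chain structure. One classical counting identity shows that their formula is a particular solution of the constraints plus an arbitrary invariant vector, and both implications follow together. We also reprove in a few lines their theorem that a finite deviation measure, suitably shifted, yields a feasible solution.

**Keywords:** multichain Markov Decision Processes, average cost, linear programming, deviation measure, taboo probabilities.

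## INTRODUCTION

Finite Markov Decision Processes (MDPs) with the average cost criterion can be solved by Linear Programming, as described in Derman's book [4]. Hordijk and Kallenberg showed that a single program suffices even when policies have several recurrent classes [6], and they extended the method to problems with constraints [7]. Their program has two families of variables. The first, $z$, consists of state-action frequencies. The second, $\zeta$, is harder to interpret. Kallenberg [9, p. 109] constructed a feasible pair $(z,\zeta)$ from each stationary policy by means of its deviation matrix.

Altman and Spieksma [2] proved two theorems about these variables. The first obtains a feasible pair from any policy whose deviation measure is finite. The second, which is our main subject, describes the whole feasible set. Its proof in [2] computes $\zeta$ by iterating a constraint, and then transforms the resulting series using the renewal theorem and a representation of the deviation matrix by taboo probabilities. We know of no other proof. Our comparisons refer to the 1991 report, as we have not consulted the later journal version. The Lagrange formulation in [2] is a separate topic and is not treated here.

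Our point is that $\zeta$ need not be computed. Its state marginal solves a linear equation, and any two solutions of that equation differ by an invariant vector. It is therefore enough to check that the explicit part of the asserted formula is one solution. Each step of this argument is an equivalence, so the converse needs no separate proof.

The tools are classical. The counting identity in Lemma 2 is a case of Pitman's occupation measure identity [10]; see also [1, Section 2.2]. Solving average cost equations by taboo sums goes back to Derman and Veinott [5]. Writing the general solution as a particular one plus an invariant vector is standard in work on generalized inverses of $I-P$, see Hunter [8]. The reduction to two stationary policies and the treatment of $z$ are taken from [2]. Our contribution is the shorter proof that results from combining these.

Sections 1 and 2 set up the model and the program. Section 3 treats the deviation measure. Section 4, which is independent of Section 3, proves the description of the feasible set. Section 5 compares this proof with the original one.

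## 1. MODEL AND NOTATION

The *state space* $\mathbf X$ and the *action space* $\mathbf A$ are finite. The state and action at time $t\ge1$ are $X_t$ and $A_t$. Given the past, action $a$ in state $x$ leads to state $y$ with probability $P_{xay}$. A *policy* $u$ may randomize and may use the whole history. Together with a distribution $\beta$ for $X_1$ it determines a probability measure $\mathbb P^u_\beta$. A *stationary policy* $g\in U(S)$ chooses $a$ in state $x$ with probability $p^g_{a|x}$, and gives a Markov chain with transition matrix $P^g_{xy}=\sum_a p^g_{a|x}P_{xay}$. Measures on $\mathbf X$ are row vectors and functions are column vectors.

We recall the textbook facts on a finite stochastic matrix $P$ that we use (see e.g. [11, Appendix A]). Let $\mathcal R_1,\dots,\mathcal R_\nu$ be its recurrent classes and $\mathcal T$ its set of transient states. Almost surely the chain enters exactly one recurrent class, and then visits each state of that class infinitely often. Let $F_l(x)$ be the probability, starting from $x$, that this class is $\mathcal R_l$. Let $\pi_l$ be the stationary distribution carried by $\mathcal R_l$; it is positive on $\mathcal R_l$. Then

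$$P^*:=\lim_{T\to\infty}\frac1T\sum_{n=0}^{T-1}P^n=\sum_l F_l\,\pi_l,\qquad PF_l=P^*F_l=F_l,\qquad \sum_lF_l=\mathbf 1. \tag{1.1}$$

A real row vector $\xi$ is *invariant* if $\xi P=\xi$. In that case $\xi=\xi P^*=\sum_l(\xi F_l)\pi_l$. Hence

$$\xi\text{ is invariant}\iff \xi\text{ is a linear combination of }\pi_1,\dots,\pi_\nu. \tag{1.2}$$

The *deviation matrix* is

$$D:=\lim_{\alpha\uparrow1}\sum_{n\ge0}\alpha^n(P^n-P^*),$$

a limit that exists for every finite chain [3]. When multiplied by $I-\alpha P$, the series telescopes to $I-P^*$. Therefore

$$D(I-P)=I-P^*. \tag{1.3}$$

## 2. THE LINEAR PROGRAM

For an array $\xi\in\mathbb R^{\mathbf X\times\mathbf A}$ define two row vectors on $\mathbf X$:

$$\hat\xi(y):=\sum_a\xi(y,a),\qquad (\Delta\xi)(y):=\hat\xi(y)-\sum_{x,a}\xi(x,a)P_{xay}.$$

The program of [6] minimizes a linear function of $z$ over the set $\Pi_\beta$ of pairs of arrays $(z,\zeta)$ with

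$$\Delta z=0,\qquad \hat z+\Delta\zeta=\beta,\qquad z\ge0,\qquad \zeta\ge0. \tag{2.1}$$

Say that $\xi$ *follows* $g\in U(S)$ if $\xi(y,a)=\hat\xi(y)p^g_{a|y}$ for all $y,a$. In that case

$$\Delta\xi=\hat\xi(I-P^g),\qquad\text{and}\qquad \xi\ge0\iff\hat\xi\ge0. \tag{2.2}$$

Every nonnegative array follows some stationary policy: put $p^g_{a|y}=\xi(y,a)/\hat\xi(y)$ where $\hat\xi(y)>0$, and choose $g$ freely elsewhere.

## 3. FEASIBILITY OF THE DEVIATION MEASURE

Fix any policy $u$ and initial distribution $\beta$, and let $q_t(y,a):=\mathbb P^u_\beta\{X_t=y,A_t=a\}$. A matrix of *state-action frequencies* $f$ and an associated *deviation measure* $r$ are limits, along one sequence $T_n\to\infty$, of the form

$$f=\lim_{n\to\infty}\frac1{T_n}\sum_{t=1}^{T_n}q_t,\qquad r=\lim_{n\to\infty}\frac1{T_n}\sum_{t=1}^{T_n}\sum_{s=1}^t(q_s-f).$$

The next result is [2, Lemma 2 and Theorem 3], where $r+kf$ is denoted by $Y$. The proof is the summation argument of [2], condensed to one identity.

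**Theorem 1:** *Suppose that $r$ is finite. Then $\Delta f=0$ and $\hat f+\Delta r=\beta$. Moreover $r+kf\ge0$ for all sufficiently large real $k$, and $(f,r+kf)\in\Pi_\beta$ whenever $r+kf\ge0$.*

**Proof:** The transition law says that $\Delta q_s=\hat q_s-\hat q_{s+1}$. Hence

$$\Delta\sum_{s=1}^tq_s=\beta-\hat q_{t+1}. \tag{3.1}$$

Dividing by $t=T_n$ and letting $n\to\infty$ gives $\Delta f=0$. We may therefore replace $q_s$ by $q_s-f$ on the left of (3.1). Now average over $t\le T_n$. Shifting the index of $\hat q_{t+1}$ by one changes each coordinate of its average by at most $1/T_n$, so in the limit $\Delta r=\beta-\hat f$.

Where $f(y,a)=0$, the entry $r(y,a)$ is a limit of nonnegative numbers. Thus $r+kf\ge0$ for large $k$. Finally $f\ge0$ and $\Delta(r+kf)=\Delta r$, which gives (2.1). ■

## 4. DESCRIPTION OF THE FEASIBLE SET

Let $P$ be a stochastic matrix on $\mathbf X$, and write $\mathbb P_x$ for the law of its chain with $X_1=x$. Choose one state $b_l$ in each class $\mathcal R_l$, and put

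$$B:=\{b_1,\dots,b_\nu\},\qquad \tau:=\min\{t\ge2:X_t\in B\}.$$

The sums of the *taboo probabilities* form the matrix

$$G(x,y):=\sum_{t\ge1}\mathbb P_x\{X_t=y,\ X_2,\dots,X_{t-1}\notin B\}=\sum_{t\ge1}\mathbb P_x\{X_t=y,\ \tau\ge t\}.$$

Since $\mathbf X$ is finite and $B$ can be reached from every state, $\tau$ has finite mean, so $G$ is finite. We need only one property of $G$.

**Lemma 2:** *If a row vector $\mu$ satisfies $\mu F_l=0$ for all $l$, then $\mu G(I-P)=\mu$.*

**Proof:** Let $H(x,y):=\mathbb P_x\{X_\tau=y\}$. The matrix $G$ counts expected visits at times $1,\dots,\tau$, so $G-H$ counts those at times $1,\dots,\tau-1$. The event $\{\tau>t\}$ depends only on $X_1,\dots,X_t$, so by the Markov property $(G-H)P$ counts the visits at times $2,\dots,\tau$. Thus

$$G=I+(G-H)P. \tag{4.1}$$

Almost surely, $X_\tau=b_l$ exactly when the chain enters $\mathcal R_l$. So column $b_l$ of $H$ is $F_l$, and the columns outside $B$ are zero. Hence $\mu H=0$, and (4.1) gives $\mu G=\mu+\mu GP$. ■

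We can now state and prove the main result, which is [2, Theorem 4] in matrix notation. In it $P_1:=P^{g_1}$ and $P:=P^{g_2}$. The symbols $\mathcal R_l,\mathcal T,F_l,\pi_l,P^*,D,G$ all refer to $P$.

**Theorem 3:** *A pair of arrays $(z,\zeta)$ belongs to $\Pi_\beta$ if and only if there are $g_1,g_2\in U(S)$, a distribution $\tilde\beta$ on $\mathbf X$ and real numbers $c_1,\dots,c_\nu$ such that $z$ follows $g_1$, $\zeta$ follows $g_2$, and*

$$\hat z=\tilde\beta P_1^*, \tag{4.2.a}$$

$$\hat\zeta=w+\gamma P^*,\qquad\text{where } w:=\beta D+(\beta P^*-\hat z)G, \tag{4.2.b}$$

$$(\beta-\hat z)F_l=0,\qquad l=1,\dots,\nu, \tag{4.2.c}$$

$$\big((\beta-\hat z)G\big)(y)\ge0,\qquad y\in\mathcal T, \tag{4.2.d}$$

$$c_l\ge\max_{y\in\mathcal R_l}\frac{-w(y)}{\sum_{x\in\mathcal R_l}P^*(x,y)},\qquad l=1,\dots,\nu. \tag{4.2.e}$$

*Here $\gamma$ is the row vector equal to $c_l$ on $\mathcal R_l$ and to $0$ on $\mathcal T$. Any policies followed by $z$ and $\zeta$, and any choice of $B$, may be used.*

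Conditions (4.2.a)–(4.2.d) are (3.13a)–(3.13d) of [2], and (4.2.e) is the bound on $c_l$ stated there. Our $P^*(x,y)$, $D(x,y)$, $F_l(x)$ and $G(x,y)$ appear in [2] as $\bar f(y;\delta_x,g_2)$, $D(y;\delta_x,g_2)$, $F_{\mathcal R_l(g_2)}(\delta_x,g_2)$ and $\sum_{t\ge1}{}_{B(g_2)}P^{g_2}_{\delta_x}\{X_t=y\}$.

**Proof of Theorem 3.** On either side of the equivalence, $z$ and $\zeta$ follow some stationary policies. Fix any such $g_1,g_2$. By (2.2), $(z,\zeta)\in\Pi_\beta$ means that

$$\text{(i)}\ \ \hat z\ge0,\ \ \hat zP_1=\hat z;\qquad\quad \text{(ii)}\ \ \hat\zeta(I-P)=\beta-\hat z;\qquad\quad \text{(iii)}\ \ \hat\zeta\ge0.$$

Multiplying (ii) by $F_l$ gives (4.2.c). So (4.2.c) also holds on either side, and we assume it from now on. We translate (i), (ii) and (iii) in turn.

*Condition (i).* Summing (4.2.c) over $l$ shows that $\hat z$ has total mass one. So (i) says that $\hat z$ is a stationary distribution of $P_1$. This gives (4.2.a) with $\tilde\beta=\hat z$. Conversely, every $\tilde\beta P_1^*$ is a stationary distribution of $P_1$.

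*Condition (ii).* Since $P^*F_l=F_l$, (4.2.c) lets us apply Lemma 2 to $\beta P^*-\hat z$. Together with (1.3) this gives

$$w(I-P)=(\beta-\beta P^*)+(\beta P^*-\hat z)=\beta-\hat z.$$

So (ii) holds if and only if $\hat\zeta-w$ is invariant. By (1.2), the invariant vectors are exactly the vectors $\sum_lc_l|\mathcal R_l|\pi_l=\gamma P^*$ with real $c_l$. Hence (ii) is equivalent to (4.2.b) for some $c_1,\dots,c_\nu$.

*Condition (iii), given (ii) and (4.2.b).* For $y\in\mathcal R_l$ we have

$$\hat\zeta(y)=w(y)+c_l\sum_{x\in\mathcal R_l}P^*(x,y),$$

and the sum equals $|\mathcal R_l|\pi_l(y)>0$. So $\hat\zeta\ge0$ on the recurrent states if and only if (4.2.e) holds. By (ii) and Lemma 2 applied to $\beta-\hat z$, the vector $\hat\zeta-(\beta-\hat z)G$ is invariant, and by (1.2) it vanishes on $\mathcal T$. So $\hat\zeta\ge0$ on $\mathcal T$ if and only if (4.2.d) holds. ■

## 5. PROPERTIES OF THE PROOF

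### 5.1. Comparison with the original argument

After the reduction to $g_1$ and $g_2$, the proof of necessity in [2] takes five steps:

1. It adds an invariant vector to $\hat\zeta$ so that the sum vanishes on $B$.
2. It iterates the resulting equation, passes to the limit, and separates the states inside and outside $B$.
3. It evaluates the contribution of the states $b_l$ by the renewal theorem.
4. It brings in $D$ through a formula in terms of taboo probabilities, quoted from Spieksma's thesis ([2, (3.12)]).
5. It collects the remaining terms into an explicit expression for $\gamma$.

Sufficiency is a further verification, which [2] leaves to the reader.

The proof above uses none of these five steps and covers both directions. It needs no relation between $D$ and $G$, because each is simply multiplied by $I-P$. It needs no formula for $\gamma$, because (1.2) supplies the constants. If their values are wanted, summing (4.2.b) over $\mathcal R_l$ shows that $c_l$ is the arithmetic mean of $\hat\zeta-w$ on $\mathcal R_l$.

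### 5.2. The role of the taboo probabilities

The matrix $G$ enters the proof only through Lemma 2. Theorem 3 therefore remains true when $G$ is replaced by any matrix for which that Lemma holds.

One such matrix is $G-H$, which corresponds to the convention that the visit to $B$ at time $\tau$ is not counted. Another is $D$ itself, by (1.1) and (1.3). Since $P^*D=0$, this choice gives $w=(\beta-\hat z)D$, and (4.2.d) becomes $w\ge0$ on $\mathcal T$. The same proof thus also describes $\Pi_\beta$ without any reference states.
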